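# The Dirty Tape Channel with Many Writers: Sum Capacity to Order 1/K, and a Corner Point for Joint Writing on Dirty Paper and Dirty Tape

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the $K$-user dirty tape channel $Y=X_1+\dots+X_K+S+Z$. The messages are independent, $Z$ is Gaussian, and all transmitters causally know the i.i.d. finite-variance interference $S$. A single transmitter facing strong interference at high SNR loses 0.254 bit to causality. We show that this loss vanishes as $K$ grows, and we find its first-order term. Suppose that the total SNR is bounded away from zero and that the powers are equal, or satisfy a weaker lower bound. Then the sum capacity is $C_0-\kappa/(2K)+o(1/K)$ nats, uniformly in the SNR and the law of $S$. Here $C_0$ is the interference-free sum capacity, and $\kappa\le\pi e/6$ is the value of a scalar quantization problem. For Gaussian $S$, the constant $\kappa$ tends to $\pi e/6$ in strong interference, and linear compensation attains the first-order term exactly when the interference power is at most a quarter of the signal-plus-noise power. We also treat two users with Gaussian interference known noncausally to the first and causally to the second. We determine all rates of the first user at which the second can reach its interference-free capacity.

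## I. Introduction

How much a transmitter gains from Channel State Information (CSI) depends on when the information arrives. Shannon [1] found the capacity with causal CSI, and Gelfand and Pinsker [2] found it with noncausal CSI. Consider $Y=X+S+Z$ with input power $P$, Gaussian noise of power $P_z$ and Gaussian interference of power $P_s$. When $S$ is known noncausally this is the *Dirty Paper Channel* (DPC), and Costa [3] proved that its capacity is

$$C_0=\tfrac12\log\left(1+P/P_z\right). \tag{1}$$

A common interference is likewise harmless on the Gaussian Multiple Access Channel (MAC) if every transmitter knows it noncausally [4].

The causal version, the *Dirty Tape Channel* (DTC), behaves differently. The compensation strategy of Willems [5] subtracts a multiple of $S$ and becomes useless as $P_s$ grows. Erez, Shamai and Zamir [6] achieved $C_0-\frac12\log\frac{\pi e}{6}$ for every interference. They proved that this shaping loss of 0.254 bit is unavoidable for worst-case interference at high Signal-to-Noise Ratio (SNR).

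Khosravi-Farsani, Akhbari and Aref [7] took the problem to two users. They evaluated the Shannon-strategy region of [8] with linear compensation. They also introduced *joint writing on dirty paper and dirty tape*, in which only one of the two users has noncausal CSI. In both scenarios their outer bound is the interference-free region, which leaves the price of causality undetermined. Lapidoth and Steinberg [9] showed that Shannon strategies can be suboptimal on a MAC with a common state, because the users can cooperate to describe past states (see also [10]). For the Gaussian MAC with one noncausally informed user and one uninformed user, Yang, Liang, Shamai and Poor [11] found the sum capacity and the corner points.

In this paper we determine the price of causality when there are many users. Let the powers $P_1,\dots,P_K$ sum to $P$, put $\sigma^2=P+P_z$, and assume

$$\min_k P_k>\frac{\pi e}{6}\,\frac{\sigma^2}{K^2}. \tag{2}$$

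Equal powers satisfy (2) once $K>\frac{\pi e}{6}(1+P_z/P)$. For every i.i.d. interference of finite variance, we show that the sum capacity obeys

$$C_{\rm sum}\ge C_0-\tfrac12\log\Big(1+\frac{\pi e}{6K}\Big). \tag{3}$$

The loss in (3) is 0.220 bit for $K=4$, 0.096 bit for $K=10$ and 0.010 bit for $K=100$. Thus four users already do better than the shaping loss. Our main result is that, for $P/P_z$ bounded away from zero,

$$C_{\rm sum}=C_0-\frac{\kappa}{2K}+o\Big(\frac1K\Big), \tag{4}$$

where $\kappa$ has the single-letter form (6) below. For strong Gaussian interference the first-order loss is $\pi e/(12K)$, whatever the SNR. The expansion also answers, to first order in $1/K$, the question raised in [7] of whether linear strategies are optimal. For Gaussian interference and equal powers, they are optimal to this order if and only if $P_s\le\sigma^2/4$.

The coding scheme combines the shared cancellation of [7], the dithered quantizer of [6] and the block-Markov description of [9]. Most of the work is in the converse. It shows that any causal code with sum rate near $C_0$ must, in effect, move the interference to the output of a scalar quantizer that the receiver can recover. The same argument, with one more idea, gives an exact corner point for two-user joint writing with Gaussian interference. We do not obtain an explicit rate for the remainder in (4), and the two-user sum capacities remain open.

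Section II defines the models, and Section III states and proves the results.

## II. Channel Models and Definitions

Logarithms are natural. The letter $G$ denotes a standard Gaussian Random Variable (RV) independent of all others, and $\bar\Phi(x)=\mathbb P(G>x)$. We write $\mathcal W$ for the quadratic Wasserstein distance between the laws of two RVs. Auxiliary RVs take values in standard Borel spaces.

*Definition 1:* The channel is

$$Y_t=\sum_{k=1}^K X_{k,t}+S_t+Z_t,\qquad t=1,\dots,n. \tag{5}$$

The $S_t$ are i.i.d. with mean zero and variance $P_s<\infty$. They are Gaussian only where we say so. The $Z_t$ are i.i.d. $\mathcal N(0,P_z)$ with $P_z>0$. The uniform messages $W_1,\dots,W_K$ and the sequences $S^n$, $Z^n$ are mutually independent. The receiver sees only $Y^n$.

*Definition 2:* A causal encoder sends a function of $(W_k,S^t)$ at time $t$, and a noncausal encoder sends a function of $(W_k,S^n)$. Each satisfies $\frac1n\sum_t\mathbb E X_{k,t}^2\le P_k$, where $P_k>0$. In the *multiple access DTC* all encoders are causal. In *joint writing*, $K=2$ and only encoder 1 is noncausal. The capacity region $\mathcal C$ is the closure of the set of rates achievable with vanishing average error probability.

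Let $\mathcal G(b_1,\dots,b_K)$ be the interference-free region with powers $b_k$. It consists of the nonnegative rate vectors with $\sum_{k\in A}R_k\le\frac12\log(1+\sum_{k\in A}b_k/P_z)$ for all sets $A$ of users.

*Definition 3:* A *quantizer* of $S$ is an RV $M=g(T,S)$, where the seed $T$ is independent of $S$, $\mathbb EM^2<\infty$ and $H(M|T)<\infty$. Its *distortion* is $\mathbb E(M-S)^2$, and its *surplus* is $I(M;M+G)-H(M|T)$. Define

$$\kappa(S)=\inf\big\{\mathbb E(M-S)^2:\ H(M|T)\le I(M;M+G)\big\}. \tag{6}$$

For the channel (5) we write $\kappa=\kappa(S/\sigma)$.

*Definition 4:* For $d\ge0$, let

$$\mathcal R(d)=\bigcup_\beta\mathcal G(P_1-\beta_1^2d,\dots,P_K-\beta_K^2d), \tag{7}$$

where the union is over $\beta_k\ge0$ with $\sum_k\beta_k=1$ and $\beta_k^2d<P_k$.

These are the rates left on an interference-free channel after the users have jointly produced a common signal of power $d$. Complete compensation, as in [7], achieves $\mathcal R(P_s)$.

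## III. Main Results

Sections III-A and III-B give inner and outer bounds for the multiple access DTC. Section III-C combines them for large $K$, and Section III-D treats joint writing.

### III-A) An achievable region for multiple access writing on DTC

*Lemma 1:* For every $S$ of finite variance:

a) $\kappa(S)\le\min\{\operatorname{Var}S,\ \pi e/6\}$.

b) If a quantizer has distortion $a$ and surplus at least $-\eta$, with $\eta\ge0$, then $\kappa(S)\le a+11\eta$.

c) The infimum (6) is unchanged if the surplus is required to be positive.

*Proof:* Let $T$ be uniform on $[0,\Delta)$, and let $M$ be the point of $T+\Delta\mathbb Z$ nearest to $S$. Then $M-S$ is uniform and independent of $S$, so the distortion is $\Delta^2/12$. If $p$ is the density of $M$, a lattice point $m$ has conditional probability $\Delta p(m)$ given $T$. Hence $H(M|T)=h(M)-\log\Delta$, as in [12]. Since $h(M+G)\ge h(M)$, the surplus is at least $\frac12\log(\Delta^2/2\pi e)$. The choice $\Delta^2=2\pi e$ and the constant quantizer $M=\mathbb ES$ prove a).

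Suppose the seed selects one of two quantizers at random. The distortion and $H(M|T)$ are then averaged, while $I(M;M+G)$ is concave in the law of $M$. So the surplus is at least the average surplus. The choice $\Delta^2=2\pi e^3$ has surplus at least 1 and distortion below 11. Selecting it with probability $\eta/(1+\eta)$ proves b). Selecting it with an arbitrarily small probability proves c). ∎

*Theorem 1:* For the multiple access DTC, $\mathcal R(\kappa\sigma^2)\subseteq\mathcal C$. If (2) holds, then so does (3).

*Proof:* Take $b_k>0$, weights $\beta_k$ summing to one, and $v^2=P_z+\sum_kb_k$. Suppose a quantizer $M=g(T,S)$ satisfies

$$H(M|T)<I(M;M+vG),\qquad b_k+\beta_k^2\,\mathbb E(M-S)^2<P_k\ \text{ for all }k. \tag{8}$$

We show that $\mathcal G(b_1,\dots,b_K)\subseteq\mathcal C$. With independent $U_k\sim\mathcal N(0,b_k)$, let

$$X_k=U_k+\beta_k(M-S),\qquad\text{so that}\qquad Y=M+\sum_kU_k+Z .$$

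Since $I(M;Y)=I(T;Y)+H(M|T)-H(M|T,Y)$, condition (8) gives a rate $r$ with $H(M|T,Y)<r<I(T;Y)$.

*Encoding.* Use $\nu$ blocks of length $n$. For each block, draw independent Gaussian codebooks for the $U_k$ and a common codebook of $e^{nr}$ i.i.d. seed sequences. Label the cells of each $g(t,\cdot)$ by integers, and assign the label sequences of each block to $e^{nr}$ bins at random.

The first block uses a fixed seed index. At the end of block $j$, every user knows the same label sequence, and its bin index selects the seed sequence for block $j+1$. All of this is causal.

*Decoding.* Averaged over the codebooks, the channel from $T$ to $Y$ is memoryless. The receiver decodes all seed indices because $r<I(T;Y)$. For $j<\nu$ it then recovers the sequence $M^n$ of block $j$ by Slepian–Wolf decoding, because $r>H(M|T,Y)$. Subtracting $M^n$ leaves an interference-free MAC. The last block carries no messages, which costs a fraction $1/\nu$ of the rate.

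Over the ensemble, each empirical power converges in $L^1$ to a value below $P_k$. Hence some codebooks have small error probability and also meet all power constraints.

For the first assertion, take $b_k$ slightly below $P_k-\beta_k^2\kappa\sigma^2$. Then $v<\sigma$, so Lemma 1c) applied to $S/\sigma$ gives (8).

For the second, put $v_0^2=\sigma^2/(1+\frac{\pi e}{6K})$ and $\beta_k=1/K$. Let $b_k$ increase to $P_k-\pi e v_0^2/(6K^2)$, which is positive by (2). Then $v$ increases to $v_0$, and Lemma 1a) and c) applied to $S/v_0$ give (8). The sum rate approaches $\frac12\log(v_0^2/P_z)$, which is (3). ∎

### III-B) An outer bound for multiple access writing on DTC

The next lemma is the basis of all our converses. In its applications, $M$ is the interference remaining after cleaning, $\xi$ carries the message, and $\delta$ measures the loss of rate.

*Lemma 2:* Fix $\alpha_0>0$ and $B<\infty$. Consider a sequence of models, with the index suppressed,

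$$Y=M+\xi(U,S)+Z .$$

Each has a further RV $V$ and a real-valued function $\tilde S$ of $V$. Assume:

1) $Z\sim\mathcal N(0,1-\alpha)$, with $\alpha_0\le\alpha<1$, is independent of $(U,V,S,M)$, and $\mathbb E(Y-M)^2\le1$.

2) $U$ is independent of $(S,\tilde S)$.

3) $\mathbb E(M-\tilde S)^2\le B$ and $I(S;V|\tilde S)\le B$.

4) $\delta\triangleq\frac12\log\frac1{1-\alpha}-I(U;Y|V,S,M)+I(U;S,M|V,Y)\to0$.

Draw $(S',M')$ from $P_{S,M|V}$, independently of everything else given $V$. Then

$$\mathcal W(Y,M+G)\to0\qquad\text{and}\qquad\mathbb E|M-M'|\to0 .$$

*Proof:* Write $\Sigma=(S,M)$ and $\Sigma'=(S',M')$. Let $\mathbb P$ be the law of $(V,\Sigma,\Sigma',Y,U)$. Define $\mathbb P^*$ by keeping the law of $(V,\Sigma,\Sigma')$, drawing $Y$ from $\mathcal N(M,1)$, and then drawing $U$ from $P_{U|V,Y}$. By the chain rule,

$$D(\mathbb P\|\mathbb P^*)=\mathbb E\,D\big(P_{Y|V,\Sigma}\,\|\,\mathcal N(M,1)\big)+I(U;\Sigma|V,Y).$$

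Since $I(U;Y|V,\Sigma)=h(Y|V,\Sigma)-h(Z)$, assumption 1) alone gives

$$\delta=\tfrac12\big(1-\mathbb E(Y-M)^2\big)+D(\mathbb P\|\mathbb P^*)\ge0 . \tag{9}$$

Thus $D(\mathbb P\|\mathbb P^*)\to0$, and by Pinsker's inequality the total variation distance between $\mathbb P$ and $\mathbb P^*$ tends to zero. Talagrand's inequality [13] states that $\mathcal W^2(\mu,\mathcal N(m,1))\le2D(\mu\|\mathcal N(m,1))$. Applied given $(V,\Sigma)$, it proves the first conclusion.

*Step 1: Costa's auxiliary variable is the same for both copies.* We show that

$$\Theta\triangleq\big[\xi(U,S)+\alpha M\big]-\big[\xi(U,S')+\alpha M'\big]\to0\quad\text{in }\mathbb P\text{-probability}. \tag{10}$$

We have $I(U;Y|V)\le h(Y-\tilde S)-h(Z)<\infty$ and $I(U;\Sigma|V)\le I(U;Y|V)+\delta$. So there are densities $p(u|v,y)$ and $p(u|v,s,m)$ with respect to $P_{U|V=v}$. With $\phi_c$ the $\mathcal N(0,c)$ density,

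$$L\triangleq\frac{d\mathbb P}{d\mathbb P^*}=\frac{p(U|V,\Sigma)\,\phi_{1-\alpha}(Y-M-\xi(U,S))}{p(U|V,Y)\,\phi_1(Y-M)} .$$

This ratio tends to 1 in probability under both laws.

Let $L'$ be the same expression with $\Sigma'$ in place of $\Sigma$. Let $\mathbb P^{**}$ be $\mathbb P^*$ with $\Sigma$ and $\Sigma'$ exchanged, so that $L'\to1$ under $\mathbb P^{**}$. The ratio

$$\frac{d\mathbb P^*}{d\mathbb P^{**}}=\exp\Big((Y-M)(M-M')+\tfrac12(M-M')^2\Big)$$

is bounded in $\mathbb P^*$-probability, because $\mathbb E(M-M')^2\le4B$. Therefore $L'\to1$ under $\mathbb P^*$, and hence under $\mathbb P$. It follows that $\log(L/L')\to0$ in $\mathbb P$-probability.

In $L/L'$, the factor $p(U|V,Y)$ and the terms in $Y^2$ cancel. What remains is

$$\log(L/L')=\frac{\Theta Z}{1-\alpha}+\Psi ,$$

where $\Psi$, possibly infinite, is a function of $(U,V,\Sigma,\Sigma')$. The noise $Z$ is independent of these variables. Condition on them and suppose $|\Theta|>\eta$. The first term is then Gaussian with standard deviation greater than $\eta$, so it lies in any given interval of length $2\eta$ with probability less than $4/5$. Hence

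$$\mathbb P(|\Theta|>\eta)\le5\,\mathbb P\big(|\log(L/L')|>\eta\big)\to0,$$

which is (10).

*Step 2: A causal strategy cannot follow a change in $M$.* Let $\ell(V,\cdot)=dP_{S|V}/dP_{S|\tilde S}$. Then $\mathbb E\log\ell(V,S')=I(S;V|\tilde S)\le B$, and the negative part of $\log\ell(V,S')$ has mean at most 1. So $\mathbb P(\ell(V,S')>c)\le(B+1)/\log c$ for $c>1$.

Fix $r>0$, $c>1$ and $x$, and let $E=\{M-M'>r,\ \ell(V,S')\le c\}$. Under $\mathbb P^*$, the RV $Y-M$ is standard Gaussian and independent of $E$. Thus

$$\mathbb P(E,\ Y-M>x)=\mathbb P(E)\,\bar\Phi(x)+o(1). \tag{11}$$

On this event,

$$\xi(U,S')+Z=Y-M+\alpha(M-M')-\Theta>x+\alpha_0r-\Theta .$$

Put $x'=x+\alpha_0r/2$. By (10), the left side of (11) is at most

$$\mathbb P\big(\ell(V,S')\le c,\ \xi(U,S')+Z>x'\big)+o(1)\ \le\ c\,\mathbb P\big(\xi(U,S)+Z>x'\big)+o(1). \tag{12}$$

To obtain the inequality in (12), draw $S'$ from $P_{S|\tilde S}$ instead of $P_{S|V}$, at the cost of the factor $c$. By assumptions 1) and 2), the triple $(U,S',Z)$ then has the law of $(U,S,Z)$.

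Since $\xi(U,S)+Z=Y-M$, the right side of (12) is $c\,\bar\Phi(x')+o(1)$. Consequently

$$\limsup\mathbb P(M-M'>r)\le\frac{B+1}{\log c}+c\,\frac{\bar\Phi(x+\alpha_0r/2)}{\bar\Phi(x)} .$$

Let $x\to\infty$ and then $c\to\infty$. By symmetry, $M-M'\to0$ in probability. It is bounded in $L^2$, so it also tends to zero in $L^1$. ∎

*Theorem 2:* For all $\epsilon,s_0>0$ there is $\gamma_0>0$, depending only on $\epsilon$ and $s_0$, with the following property. In any multiple access DTC with $P/P_z\ge s_0$, every $R\in\mathcal C$ with $\sum_kR_k>C_0-\gamma_0$ belongs to $\mathcal R\big((\kappa-\epsilon)^+\sigma^2\big)$.

*Proof:* Scale so that $\sigma=1$; then $C_0=h(G)-h(Z)$. For a given code, let $W=(W_1,\dots,W_K)$ and define

$$m_{k,t}=\mathbb E[X_{k,t}|S^t],\qquad M_t=S_t+\sum_km_{k,t},$$

$$a_k=\frac1n\sum_t\mathbb Em_{k,t}^2,\qquad a=\frac1n\sum_t\mathbb E(M_t-S_t)^2 .$$

Minkowski's inequality gives $\sqrt a\le\sum_k\sqrt{a_k}$. Given $S^n$, the RVs $X_{k,t}-m_{k,t}$, $k=1,\dots,K$, are independent with mean zero. Hence

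$$\frac1n\sum_t\mathbb E(Y_t-M_t)^2\le1-\sum_ka_k\le1-\frac aK, \tag{13}$$

and, for every set $A$ of users,

$$\frac1nI(W_A;Y^n|W_{A^c},S^n)\le\frac12\log\Big(1+\frac{\sum_{k\in A}(P_k-a_k)}{P_z}\Big). \tag{14}$$

We claim that, for a suitable $\gamma_0$,

$$\tfrac1nI(W;Y^n)>C_0-\gamma_0\quad\Longrightarrow\quad a\ge\kappa-\epsilon/2 . \tag{15}$$

The claim implies the theorem. Take codes approaching $R$ along which the $a_k$ converge. By Fano's inequality, (14) and (15), the limits satisfy $R\in\mathcal G(P_1-a_1,\dots,P_K-a_K)$ and $(\sum_k\sqrt{a_k})^2\ge\kappa-\epsilon/2$. If $\kappa\le\epsilon$, there is nothing more to prove. Otherwise take $\beta_k$ proportional to $\sqrt{a_k}$ in (7).

Suppose that (15) fails for every $\gamma_0$. Then there is a sequence of channels and codes with

$$\gamma\triangleq C_0-\tfrac1nI(W;Y^n)\to0,\qquad a<\kappa-\epsilon/2<2 .$$

The number of users, the powers and the law of $S$ may all vary along the sequence. Fix $\tau>\max\{4,24/\epsilon\}$.

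*Step 1: Reduction to one letter.* Let $Q$ be an independent uniform time index, and let $(S,M,Y,Z)=(S_Q,M_Q,Y_Q,Z_Q)$. With an independent standard Gaussian $G_1$, put

$$U=(W,Q,S^{Q-1}),\quad V_0=(Q,S^{Q-1},Y_{Q+1}^n),\quad\tilde S=S+\tau G_1,\quad V=(V_0,\tilde S).$$

By causality, $Y=M+\xi(U,S)+Z$ for some function $\xi$, and $M$ is a function of $(Q,S^{Q-1},S)$. Assumptions 1) and 2) of Lemma 2 hold, with $\alpha=P\ge s_0/(1+s_0)$.

The quantity $I(W;S^t,Y_{t+1}^n)$ equals $I(W;Y^n)$ at $t=0$ and vanishes at $t=n$. Summing its decrements, as in the Gelfand–Pinsker converse, gives

$$C_0-\gamma=I(U;Y|V_0,S)-I(U;S|V_0,Y).$$

Replacing $V_0$ by $V$ leaves the first term unchanged. It cannot increase the second, because $I(U;S|V,Y)\le I(U;S,\tilde S|V_0,Y)=I(U;S|V_0,Y)$. Hence $\delta\le\gamma$, which gives assumption 4).

*Step 2: The receiver's information about $S$.* Since $W$ and $S^n$ are independent, $I(S^n;Y^n)+I(W;Y^n)\le h(Y^n)-nh(Z)$. Therefore

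$$I(S;V_0,Y)\le\frac1n\sum_tI(S_t;Y^n|S^{t-1})\le h(Y)-h(G)+\gamma .$$

We have $\mathbb E(Y-S)^2\le a+1\le3$, so $h(\tilde S-Y)-h(\tau G_1)\le3/(2\tau^2)$. This difference is an upper bound on $I(S;\tilde S|V_0,Y)$, and thus

$$I(S;V)\le h(Y)-h(G)+\gamma+\frac3{2\tau^2}. \tag{16}$$

The same difference bounds $h(Y)-h(\tilde S)=h(Y|\tilde S)-h(\tilde S|Y)$. Subtracting $I(S;\tilde S)=h(\tilde S)-h(G)-\log\tau$ from (16) gives

$$I(S;V|\tilde S)\le\log\tau+\gamma+3/\tau^2 .$$

Also $\mathbb E(M-\tilde S)^2\le2+\tau^2$. So assumption 3) holds and Lemma 2 applies.

*Step 3: Extracting a quantizer.* Let $\Omega$ be independent and uniform on $[0,1/\tau)$. Round $M$ and $M'$ to the nearest points $\bar M$ and $\bar M'$ of $\Omega+\tau^{-1}\mathbb Z$. Then $\bar M$ is a quantizer of $S$ with seed $T=(Q,S^{Q-1},\Omega)$ and distortion $a+1/(12\tau^2)$.

The integer $J=\tau(\bar M-\bar M')$ satisfies $\mathbb E|J|=\tau\,\mathbb E|M-M'|\to0$, so $H(J)\to0$. As $M'$ is independent of $M$ given $(V,\Omega)$,

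$$H(\bar M|T)=I(\bar M;V|T)+H(\bar M|V,\Omega,M')\le I(S;V)+H(J). \tag{17}$$

To compare $h(Y)$ with $h(\bar M+G)$, we use a form of the Wasserstein continuity argument of Polyanskiy and Wu [14]. Let $e^{-f}$ be the density of $\bar M+G$. Then $f'(y)=\mathbb E[G\,|\,\bar M+G=y]$ and $f''(y)=1-\operatorname{Var}(G\,|\,\bar M+G=y)\le1$. Put $w=\mathcal W(Y,\bar M+G)$, so that $w\le1/(2\tau)+o(1)$. Taylor's formula under an optimal coupling and the Cauchy–Schwarz inequality give

$$h(Y)\le\mathbb Ef(Y)\le h(\bar M+G)+w+w^2/2 . \tag{18}$$

By (16)–(18), the surplus of $\bar M$ is at least $-\frac1{2\tau}-\frac{13}{8\tau^2}-o(1)$, which eventually exceeds $-1/\tau$. Lemma 1b) now gives $\kappa\le a+12/\tau<a+\epsilon/2$. This contradiction proves (15). ∎

### III-C) Many writers on one dirty tape

*Theorem 3:* For each $s_0>0$ there is a sequence $\epsilon_K\to0$, depending only on $s_0$, such that every $K$-user multiple access DTC satisfying (2) and $P/P_z\ge s_0$ has

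$$\Big|\,C_0-C_{\rm sum}-\frac{\kappa}{2K}\,\Big|\le\frac{\epsilon_K}K . \tag{19}$$

*Proof:* Theorem 1 with $\beta_k=1/K$ gives $C_{\rm sum}\ge C_0+\frac12\log(1-\kappa/K)$. Fix $\epsilon>0$. Since $\kappa\le\pi e/6$, this bound exceeds $C_0-\gamma_0$ for all $K$ beyond a threshold depending only on $\epsilon$ and $s_0$. Theorem 2 and the inequality $\sum_k\beta_k^2\ge1/K$ then give $C_{\rm sum}\le C_0+\frac12\log(1-(\kappa-\epsilon)^+/K)$. ∎

We next evaluate $\kappa$ for weak and for strong Gaussian interference.

*Proposition 1:* Let $S$ be Gaussian and $q=P_s/\sigma^2$.

a) If $q\le1/4$, then $\kappa=q$. If $q>1/4$, then $\kappa<q$.

b) As $q\to\infty$, $\kappa\to\pi e/6$.

*Proof:* Take $\sigma=1$.

a) Let $M$ have nonnegative surplus and $v=\mathbb EM^2>0$. Then

$$-\tfrac12\log\Big(1-\frac{(\mathbb E[MS])^2}{qv}\Big)\le I(S;M)\le H(M|T)\le\tfrac12\log(1+v).$$

Hence $\mathbb E[MS]\le v\sqrt q$, and the distortion is at least $q+(1-2\sqrt q)v$. This bound also holds for $v=0$. With Lemma 1a), it gives $\kappa=q$ for $q\le1/4$.

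For $q>1/4$ we act only on rare large values of $S$, in the spirit of opportunistic signaling [15]. Choose $c$ with $q^{-1/2}<c<2$, and put $p=\mathbb P(S>s)$. The binary entropy $h_b$ satisfies $h_b(p)/p\sim s^2/(2q)$ as $s\to\infty$. So we can fix $s>0$ with $h_b(p)<pc^2s^2/2$.

With probability $\lambda$ let $M=cs\,\mathbf 1\{S>s\}$, and otherwise let $M=0$. Then $H(M|T)=\lambda h_b(p)$. By lower semicontinuity of divergence, as $\lambda\to0$,

$$I(M;M+G)\ge\lambda p\,D\big(\mathcal N(cs,1)\,\|\,P_{M+G}\big)\ge\lambda p\,\big(c^2s^2/2-o(1)\big).$$

The surplus is therefore positive for small $\lambda$. The distortion is $q+\lambda cs\,\mathbb E[(cs-2S)\mathbf 1\{S>s\}]$, which is less than $q$ because $c<2$.

b) Write $S=\sqrt q\,\Lambda E$, where $\Lambda$ is the norm of a standard Gaussian vector in $\mathbb R^3$ and $E$ is independent and uniform on $[-1,1]$. For each $q$, take any quantizer with nonnegative surplus and distortion $a\le2$, with seed independent of $(\Lambda,E)$.

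Given $(M,T,\Lambda)$, the RV $S$ is uniform on a set of some measure $\mu$, so its conditional variance is at least $\mu^2/12$. By Jensen's inequality, $h(S|M,T,\Lambda)\le\frac12\log(12a)$. Thus

$$H(M|T)=I(\Lambda;M,T)+I(S;M,T|\Lambda)\ge I(\Lambda;M)+h(S|\Lambda)-\tfrac12\log(12a).$$

As $q\to\infty$, $M/\sqrt q\to\Lambda E$ in $L^2$. Lower semicontinuity of mutual information gives $\liminf I(\Lambda;M)\ge I(\Lambda;S)$, which is finite and does not depend on $q$. Hence

$$\tfrac12\log\frac{2\pi eq}{12a}-o(1)\le H(M|T)\le\tfrac12\log\big(1+(\sqrt q+\sqrt2)^2\big).$$

So $\liminf a\ge\pi e/6$, and Lemma 1a) completes the proof. ∎

Now let $C_{\rm Sh}$ be the largest sum rate in the Shannon-strategy region of [7], [8], with time sharing. That is, $C_{\rm Sh}$ is the supremum of $I(U_1,\dots,U_K;Y|T)$ subject to the power constraints. Here $(T,U_1,\dots,U_K)$ is independent of $S$, the $U_k$ are independent given $T$, and $X_k=f_k(U_k,T,S)$.

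*Proposition 2:* Fix $P$, $P_z$ and the law of $S$, and let $P_k=P/K$. Then

$$C_{\rm Sh}=C_0-\frac{P_s}{2K\sigma^2}+o\Big(\frac1K\Big),$$

and linear compensation attains this expansion.

*Proof:* Take $\sigma=1$. For large $K$, the compensation strategy $X_k=U_k-S/K$ with Gaussian $U_k$ achieves $C_0+\frac12\log(1-P_s/K)$.

For the converse, set $U=(T,U_1,\dots,U_K)$, $V=T$ and $\tilde S=0$. Put $M=S+\mathbb E[\sum_kX_k|T,S]$ and $a=\mathbb E(M-S)^2$. Then $\delta=C_0-I(U;Y|T)$. As in (13), $\mathbb E(Y-M)^2\le1-a/K$, so (9) gives $\delta\ge a/(2K)$.

It suffices to consider strategies with $\delta=O(1/K)$. For these, $a$ is bounded and Lemma 2 gives $M-M'\to0$ in probability. Moreover,

$$2a\ge\mathbb E\big[(M-S)-(M'-S')\big]^2,$$

and $S'$ is an independent copy of $S$. Therefore $\liminf a\ge P_s$. ∎

*Remarks:*

1) Because (19) is uniform, $K(C_0-C_{\rm sum})\to\pi e/12$ for Gaussian interference whenever $K$ and $q$ both tend to infinity under the hypotheses of Theorem 3. By Lemma 1a), no interference law has a larger first-order loss.

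2) Fix $P$, $P_z$ and a Gaussian interference, and take equal powers. If $P_s\le\sigma^2/4$, compensation attains the first-order term of the sum capacity. If $P_s>\sigma^2/4$, the Shannon-strategy region misses the sum capacity for all large $K$, even when nonlinear $f_k$ are allowed.

### III-D) Joint writing on DPC and DTC

Let $S$ be Gaussian with $P_s>0$. Put $C_2=\frac12\log(1+P_2/P_z)$ and

$$R^*=\sup_{\beta:\ \beta^2P_s<P_1}\ \frac12\log\left[(P_1-\beta^2P_s)\Big(\frac1{P_2+P_z}+\frac1{P_1+(1-2\beta)P_s}\Big)\right]. \tag{20}$$

When user 2 has no CSI and $R^*\ge0$, the pair $(R^*,C_2)$ is a corner point of the capacity region [11, Cor. 6]. The converse there uses the fact that the receiver knows $X_2^n$ once it has decoded $W_2$. This is no longer available when user 2 has causal CSI. We show that the corner point nevertheless stays where it is.

*Theorem 4:* In joint writing with Gaussian interference, a pair $(R_1,C_2)$ with $R_1\ge0$ belongs to $\mathcal C$ if and only if $R_1\le R^*$.

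*Proof:* Achievability is the result of [11] just quoted. User 1 applies generalized dirty paper coding [16] with auxiliary RV $S+X_1$, which the receiver decodes and subtracts.

For the converse, scale so that $P_2+P_z=1$. By Fano's inequality, there are codes with

$$I(W_1;Y^n)\ge n(R_1-\gamma),\qquad I(W_2;Y^n)\ge n(C_2-\gamma),\qquad0<\gamma\to0 .$$

The past of $S+X_1$ may reveal future states, so we cannot condition on all of it. Instead we reveal noisy values on a sparse random set, a device similar to the perturbation used in [17].

Let $\rho=\sqrt\gamma<P_z$. Split $Z_t=Z_t'+Z_t''$ into independent Gaussian parts with variances $\rho$ and $P_z-\rho$. Put $M_t=S_t+X_{1,t}+Z_t'$, so that

$$Y_t=M_t+X_{2,t}+Z_t''.$$

Let a random set $A$, independent of everything else, contain each time independently with probability $\rho$. Set $O_t=M_t$ for $t\in A$ and $O_t=Y_t$ otherwise. Define

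$$V_t=\big(A\cap[1,t-1],\ S^{t-1},\ O^{t-1},\ Y_{t+1}^n\big).$$

For fixed $A$, consider $F_t=I(W_2;S^t,O^t,Y_{t+1}^n)$. If $t\notin A$, then $F_{t-1}-F_t\le0$. If $t\in A$, then $F_{t-1}-F_t$ equals

$$d_t\triangleq I(W_2;Y_t|V_t,S_t,M_t)-I(W_2;S_t,M_t|V_t,Y_t),$$

which depends on $A$ only through $A\cap[1,t-1]$.

We have $F_0\ge n(C_2-\gamma)$. Conditioning on $(W_1,S^n,Z_A')$ shows that $F_n\le\sum_{t\notin A}\frac12\log(1+\mathbb EX_{2,t}^2/P_z)$. The average of this bound over $A$ is at most $n(1-\rho)C_2$. Hence $\rho\sum_t\mathbb Ed_t\ge n(\rho C_2-\gamma)$, that is,

$$\frac1n\sum_t\mathbb Ed_t\ge C_2-\rho . \tag{21}$$

The revealed values carry little information about the state:

$$I(S^n;M_A|Y^n,A)\le\rho\sum_t\big[h(Y_t-M_t)-h(Z_t'|Z_t)\big]\le\frac{n\rho}2\log\frac{P_z}{\rho(P_z-\rho)}=o(n).$$

With a uniform time index $Q$, put $(S,M,Y)=(S_Q,M_Q,Y_Q)$, $U=(W_2,Q,S^{Q-1})$, $V=(Q,V_Q)$ and $\tilde S=0$. Then

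$$nI(S;V)\le I(S^n;Y^n,M_A|A)\le I(S^n;Y^n)+o(n).$$

By independence, $I(W_1;Y^n)+I(W_2;Y^n)+I(S^n;Y^n)\le h(Y^n)-h(Z^n)$. It follows that

$$R_1+I(S;V)\le h(Y)-h(G)+o(1). \tag{22}$$

We now apply Lemma 2 with $\xi=X_{2,Q}$, noise $Z_Q''$ and $\alpha=P_2+\rho$. Assumptions 1) and 2) are immediate. The second moments of $M$ and $Y$ are bounded, so (22) gives assumption 3). By (21), $\delta\le\rho+\frac12\log\frac{P_z}{P_z-\rho}\to0$.

The first conclusion of the lemma gives $\mathbb EY^2=1+\mathbb EM^2+o(1)$. The second, together with the $L^2$ bound, gives $M-M'\to0$ in $L^{3/2}$. So $\mathbb E[SM']=\mathbb E[SM]+o(1)$ by Hölder's inequality.

Pass to a subsequence along which $\mathbb EM^2\to v$ and $\mathbb E[SM]\to(1-\beta)P_s$. The power constraint of user 1 gives

$$0\le p\triangleq v-(1-\beta)^2P_s\le P_1-\beta^2P_s .$$

Suppose $v>0$. Since $S$ is Gaussian,

$$I(S;V)\ge I(S;M')\ge-\tfrac12\log\Big(1-\frac{(\mathbb E[SM'])^2}{P_s\,\mathbb EM^2}\Big)\longrightarrow\tfrac12\log\frac vp .$$

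So (22) forces $p>0$ and $R_1\le\frac12\log[p(1+1/v)]$. For fixed $\beta$, with $v=p+(1-\beta)^2P_s$, this bound increases with $p$. Hence $R_1\le R^*$.

Suppose instead $v=0$. Then $\beta=1$ and $P_1\ge P_s$, and (22) gives $R_1=0$. Letting $\beta\uparrow1$ in (20) shows that $R^*\ge0$. ∎

*Remark:* As $P_s\to\infty$, $R^*$ tends to $\frac12\log\frac{P_1}{P_2+P_z}$. With noncausal CSI at both users, the corresponding rate is $\frac12\log\big(1+\frac{P_1}{P_2+P_z}\big)$ [4]. At this corner, noncausal CSI at user 2 helps, while causal CSI is worth exactly as much as none.
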